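# The Gittins Index as a Function of the Discount Factor: A Cube Law and Exponentially Many Reversals

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The Gittins index $\nu(a)$ of a machine is known to be nondecreasing in the discount factor $a$. We ask how much more is true. For general machines with integrable discounted rewards, Markovian or not, we determine exactly which values the index can take at three discount factors. It follows that $\nu$ is a convex function of $(1-a)^3$, and no smaller positive exponent has this property. Nevertheless, the index rule can be very unstable. We construct a Markov chain with $4n+5$ states whose priority relative to a fixed two-state machine reverses $2^n$ times as $a$ varies. For two chains with $K$ states in all, the largest number of reversals is $2^{\Theta(K)}$. For rewards in $[0,1]$ and $a\le 1-1/H$, with $H\ge2$ fixed, the largest number of reversals of size $\epsilon$ is of order $\epsilon^{-1/2}$. It is NP-complete to decide whether one finite chain has a larger index than another for some discount factor. Finally, exponentially many reversals also occur when $a$ is fixed and the arrival rate of new machines varies.**

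## I. Introduction

### A. Background

A machine yields the rewards $X(0),X(1),\cdots$ when it is operated, and is frozen otherwise. If one of several independent machines is operated in each period, the expected discounted reward is maximized by choosing a machine with the largest Gittins index [2],

$$\nu(a)=\sup_{\tau\ge1}\frac{E\sum_{t<\tau}a^tX(t)}{E\sum_{t<\tau}a^t}.\tag{1.1}$$

Here $a$ is the discount factor and $\tau$ ranges over the stopping times of the machine.

Varaiya, Walrand, and Buyukkoc [1] proved this without Markov assumptions. Two other results in their paper are our starting point. The first is that $\nu(a)$ is nondecreasing in $a$ for every machine [1, Corollary 2.1]; see also Kelly [3]. The second is an algorithm that ranks the states of a finite Markov chain, for a given $a$, in polynomial time [1, Section IV].

The discount factor is seldom known precisely. One would therefore like a stronger form of the first result, and a form of the second that treats all $a$ at once.

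Later work has gone in other directions. The ranking for a given $a$ can be found in subcubic time [4]. The limit $a\to1$ has been studied for Bernoulli machines [3], for finite chains [5], and for normal rewards [6]. For finite Markov decision problems, the range of $a$ splits into finitely many intervals with a common optimal policy, and these can be computed one after another [7], [8]. We know of no earlier second-order property of $\nu(a)$ valid for all machines. Nor do we know of an earlier superpolynomial lower bound on the number of such intervals for bandit problems.

### B. The Shape of the Index

Let $0\le a<b<c<1$. In Section II we show that three numbers are the indexes of some machine at $a,b,c$ if and only if

$$\nu(a)\le\nu(b)\le\theta\nu(a)+(1-\theta)\nu(c),\qquad \theta:=\frac{(c-b)(1-b)}{(c-a)(1-a)}.\tag{1.2}$$

The first inequality is the known monotonicity. The second implies that $\nu$ is convex in $(1-a)^3$. Every other smooth change of variable that makes all indexes convex is obtained from this one by a convex transformation.

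### C. Reversals of Priority

Say that the priority of two machines $X,Y$ *reverses $m$ times* if there are $a_0<\cdots<a_m$ at which $\nu_X-\nu_Y$ is nonzero with alternating signs. The reversals have *size* $\epsilon$ if $|\nu_X-\nu_Y|\ge\epsilon$ at these points.

If $Y$ has constant rewards, monotonicity allows at most one reversal. We take instead the *reference machine*

$$Y=(0,1,1,1,\cdots),\qquad \nu_Y(a)=a.\tag{1.3}$$

In Section III we construct a chain with $4n+5$ states that outranks $Y$ exactly when the $n$th and $(n+1)$st binary digits of $a$ agree, apart from finitely many ties. Its rewards and transition probabilities come from a finite set that does not depend on $n$. The margins are exponentially small, and the cube law shows that this is unavoidable.

Exponentially many breakpoints are known in parametric linear programming [9], and in minimum cut problems that are monotone in each of two parameters [10]. The idea of doubling a frequency in each layer of a circuit comes from work on neural networks [11], [12]. Those networks subtract one unit from another. A Markov chain can only average, so our weights must be nonnegative, as in the convex networks of [13]. We overcome this by doubling two waves of opposite phase together.

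### D. Computation and Arrivals

Section IV shows that, unless P = NP, no polynomial algorithm decides whether one finite chain outranks another for some discount factor. Section V transfers the reversals to the model with arriving machines of [14] and [1, Section III-D].

## II. The Shape of the Index

### A. Main Idea Illustrated

The index need not be convex in the discount factor. For $0<c\le1$ consider the deterministic machine

$$Y^c=(0,\ 1+c,\ c,\ c,\ \cdots).$$

At discount factor $z$, the sum $\sum_{t<\tau}z^t[Y^c(t)-c]$ equals $-c$ for $\tau=1$ and $z-c$ for $\tau\ge2$. If $z\le c$ and $z<1$, the ratio in (1.1) is therefore largest for $\tau=\infty$, and

$$\nu(z)=c-(c-z)(1-z).\tag{2.1}$$

This is concave. We will see that no machine can do worse.

Monotonicity is proved by writing $b^t$ as a mixture of truncations of the sequence $c^t$. The new step is to remove first the largest multiple of $a^t$ for which such a mixture still exists. That multiple is the usual convexity weight $(c-b)/(c-a)$. The remaining factor in $\theta$ comes from the denominator of (1.1).

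### B. Formulation

A machine is a sequence $\{X(t),F(t)\}$, $t=0,1,\cdots$. The increasing $\sigma$-fields $F(t)$ describe what is known after $t$ operations, and $X(t)$ need not be adapted to them. We assume that

i) $F(0)$ is trivial;

ii) $E\sum_t a^t|X(t)|<\infty$ for every $a<1$.

Assumption i) means that we have conditioned on the history so far. Stopping times may be infinite. Up to a shift of the time origin, (1.1) is the index (2.10) of [1]. We allow $a=0$, with $\nu(0)=EX(0)$.

The following is the case of deterministic weights in [1, Lemma 2.1a].

*Lemma 2.1:* Let $0<c<1$ and $m_0\ge m_1\ge\cdots\ge0$. For every stopping time $\tau\ge1$,

$$E\sum_{t<\tau}m_tc^t[X(t)-\nu(c)]\le0.$$

*Proof:* Write $m_t=m_\infty+\sum_{n>t}(m_{n-1}-m_n)$. The left side becomes a nonnegative combination of the quantities $E\sum_{t<\sigma}c^t[X(t)-\nu(c)]$, with $\sigma=\tau$ or $\sigma=\min(\tau,n)$. Each is nonpositive by (1.1). Assumption ii) justifies the change in the order of summation. ■

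Taking $m_t=(a/c)^t$ gives $\nu(a)\le\nu(c)$ for $a<c$.

### C. Three Discount Factors

*Theorem 2.1:* Let $0\le a<b<c<1$. The index of every machine satisfies (1.2). Conversely, any three numbers satisfying (1.2) are the indexes at $a,b,c$ of a deterministic machine.

*Proof:* Put

$$\lambda:=\frac{c-b}{c-a},\qquad m_t:=\frac{b^t-\lambda a^t}{c^t}.$$

Then $m_t\ge0$, and

$$m_t-m_{t+1}=c^{-t-1}(c-b)(b^t-a^t)\ge0.$$

Fix $\tau$ and let $T(z):=E\sum_{t<\tau}z^t$. Since $b^t=\lambda a^t+m_tc^t$, Lemma 2.1 and (1.1) give

$$E\sum_{t<\tau}b^t[X(t)-\nu(c)]\le\lambda E\sum_{t<\tau}a^t[X(t)-\nu(c)]\le-\lambda[\nu(c)-\nu(a)]\,T(a).$$

Now $(1-z)T(z)=1-Ez^\tau$ is nonincreasing in $z$. Hence $T(a)\ge T(b)(1-b)/(1-a)$. Divide by $T(b)$ and take the supremum over $\tau$ to get

$$\nu(c)-\nu(b)\ge\theta[\nu(c)-\nu(a)].\tag{2.2}$$

Together with monotonicity, this is (1.2).

For the converse, note that $0<\theta<1$. So (1.2) forces either three equal numbers, which a constant machine provides, or

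$$\nu(a)<\nu(c),\qquad 0\le\frac{\nu(b)-\nu(a)}{\nu(c)-\nu(a)}\le1-\theta.\tag{2.3}$$

An increasing affine change of the rewards changes the index in the same way. It therefore suffices to realize every value of the ratio in (2.3).

By (2.1), the machine $Y^c$ gives the value $1-\theta$. The machine $Z=(0,-b,1,0,0,\cdots)$ has index $0$ at $a$ and $b$, and a positive index at $c$. So it gives the value $0$.

Consider the rewards $(1-s)Y^c+sZ$ for $0\le s\le1$. The first reward is $0$, and the sum of the first three, discounted by $c$, is positive. Thus $\nu(c)>\nu(0)$. If $a>0$, then (2.2) for the triple $0,a,c$ shows that $\nu(c)>\nu(a)$ as well. The index is 1-Lipschitz in the rewards for the supremum norm. Hence the ratio in (2.3) is continuous in $s$, and takes every value in $[0,1-\theta]$. ■

*Corollary 2.1:* If $\nu(1):=\lim_{a\uparrow1}\nu(a)$ is finite, then $[\nu(1)-\nu(a)]/(1-a)^2$ is nondecreasing in $a$.

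*Proof:* Let $c\uparrow1$ in (2.2). ■

Thus a nonconstant index cannot approach its limit faster than quadratically. The machine $Y^1=(0,2,1,1,\cdots)$ attains this rate.

### D. The Cube Law

*Theorem 2.2:* a) For every machine, $f(w):=\nu(1-w^{1/3})$ is convex and nonincreasing on $(0,1]$.

b) Let $g$ be twice continuously differentiable on $(0,1)$, with $g'>0$. The index of every machine is a convex function of $g((1-a)^3)$ on $0<a<1$ if and only if $g$ is convex. In particular, for $q>0$, every index is convex in $(1-a)^q$ if and only if $q\ge3$.

*Proof:* a) Put $u_1=1-c$, $u_2=1-b$, $u_3=1-a$. Convexity is the statement (2.2) with $\theta$ replaced by

$$\theta':=\frac{u_2^3-u_1^3}{u_3^3-u_1^3}.$$

We have $\theta'/\theta=h(u_2)/h(u_3)$, where

$$h(u):=\frac{u^3-u_1^3}{(u-u_1)u}=u+u_1+\frac{u_1^2}{u}.$$

This function increases for $u\ge u_1$. So $\theta'\le\theta$, and the assertion follows from (2.2) and monotonicity.

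b) If $g$ is convex, then $g^{-1}$ is concave, and $f\circ g^{-1}$ is convex by a).

Conversely, fix $c\in(0,1)$ and take the machine $Y^c$. With $u=w^{1/3}\ge u_1=1-c$, formula (2.1) gives

$$f'(w)=-\frac{2u-u_1}{3u^2}.$$

At $w_1=u_1^3$ the right derivatives therefore satisfy $f'(w_1)<0$ and $f''(w_1)=0$. If $f=\Phi\circ g$ with $\Phi$ convex, then at this point

$$0=\Phi''(g')^2+\Phi'g'',\qquad \Phi''\ge0,\quad\Phi'<0.$$

Hence $g''(w_1)\ge0$. Since $c$ was arbitrary, $g$ is convex. ■

## III. Reversals of Priority

### A. Finite Chains

Consider a finite, completely observed Markov chain with transition matrix $P$ and rewards $r_i$. Let $\nu_i(a)$ be its index in state $i$. For a charge $\nu$ per operation, define

$$G_i:=\sup_{\tau\ge1}E_i\sum_{t<\tau}a^t[r_{x(t)}-\nu].$$

With the notation $u^+=\max(u,0)$, the vector $G$ is the unique solution of the optimal stopping equation

$$G_i=r_i-\nu+a\sum_jP_{ij}G_j^+.\tag{3.1}$$

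The denominator of (1.1) lies between $1$ and $1/(1-a)$. Hence

$$\operatorname{sign}(\nu_i-\nu)=\operatorname{sign}G_i,\qquad|\nu_i-\nu|\ge(1-a)|G_i|.\tag{3.2}$$

The supremum in (1.1) is attained by the first time $t\ge1$ at which the chain is outside some set $S$ [1, Lemma 4.1]. Let $P^S$ be $P$ with the columns outside $S$ set to zero. Then

$$\nu_i(a)=\max_SR_S(a),\qquad R_S(a):=\frac{[(I-aP^S)^{-1}r]_i}{[(I-aP^S)^{-1}\mathbf 1]_i}.\tag{3.3}$$

By Cramer's rule, $R_S$ is a ratio of polynomials whose degrees are less than the number of states. The denominator is positive on $[0,1)$.

*Lemma 3.1:* The priority of two chains with $K$ states in all reverses at most $K2^K$ times.

*Proof:* There are $2^K$ pairs $(S,S')$, with one set from each chain. Each difference $R^X_S-R^Y_{S'}$ either vanishes identically or has at most $K$ zeros. Remove the zeros of the differences of the second kind from $(0,1)$. On each remaining interval, every difference has constant sign. By (3.3), these signs determine the sign of $\nu_X-\nu_Y$. Since $\nu_X-\nu_Y$ is continuous, each reversal needs its own removed point. ■

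### B. Circuits Realized by Chains

To compare a chain with the reference machine (1.3), we put $\nu=a$ in (3.1). The equation then resembles a circuit with nonnegative weights, and we now make this precise.

A *circuit* consists of finitely many units arranged in layers $0,1,\cdots$. Unit $j$ carries a function $u_j$ on $[0,1]$ and is of one of two types. A *linear* unit has output $\sigma_j(u_j)=u_j$ and offset $e_j=1$. A *rectifying* unit has output $\sigma_j(u_j)=u_j^+$ and offset $e_j=0$.

In layer $0$,

$$u_j(a)=\alpha_j+\beta_ja-\gamma_ja^2,\qquad\gamma_j\ge0.$$

In layer $k\ge1$,

$$u_i=\sum_jw_{ij}\sigma_j(u_j),\qquad w_{ij}\ge0,$$

where $j$ ranges over layer $k-1$. The quadratic terms are essential. Without them every $u_i$ would be convex, and could change sign only twice.

*Lemma 3.2:* Given a circuit, choose $\eta,\kappa>0$ such that

$$\eta(|\alpha_j|+|\beta_j|+\gamma_j)\le1,\qquad\kappa\sum_jw_{ij}\le\tfrac12$$

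for all the relevant units. There is a chain with one state for each unit, and four other states, such that for $\nu=a\in(0,1)$ and each unit $j$ in layer $k$,

$$G_j=e_j+\eta(\kappa a)^ku_j(a).\tag{3.4}$$

Its rewards lie in $[-1,2]$, and it is acyclic apart from two absorbing states.

*Proof:* The four additional states are as follows. Their values are checked directly in (3.1).

| State | Reward | Next state | $G$ |
|---|---|---|---|
| $A_0$ | $0$ | $A_0$ | $-a$ |
| $A_1$ | $1$ | $A_1$ | $1$ |
| $B$ | $2$ | $A_1$ | $2$ |
| $D$ | $1$ | $A_0$ | $1-a$ |

Give a unit $j$ in layer $0$ the reward $e_j+\eta\alpha_j$. Let it move to $D$ with probability $\eta\gamma_j$, to $B$ with probability $(1+\eta\beta_j-\eta\gamma_j)/2$, and otherwise to $A_0$. These are probabilities by the choice of $\eta$. From (3.1),

$$G_j=e_j+\eta\alpha_j-a+a[\eta\gamma_j(1-a)+1+\eta\beta_j-\eta\gamma_j]=e_j+\eta u_j(a).$$

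Give a unit $i$ in layer $k\ge1$ the reward $e_i$. Let it move to each unit $j$ of layer $k-1$ with probability $P_{ij}=\kappa w_{ij}$, to $B$ with probability $(1-\sum_jP_{ij}e_j)/2$, and otherwise to $A_0$. These are probabilities by the choice of $\kappa$.

Induction on the layers shows that $|\eta\kappa^ku_j|\le1$ throughout layer $k$. So if (3.4) holds in layer $k-1$, then $G_j\ge0$ for the linear units of that layer. For both types we obtain

$$G_j^+=e_j+\eta(\kappa a)^{k-1}\sigma_j(u_j).$$

Substitute this in (3.1). The offsets and the transition to $B$ together contribute exactly $a$, which cancels the charge. What remains is

$$G_i=e_i+\eta(\kappa a)^k\sum_jw_{ij}\sigma_j(u_j),$$

as required. ■

By (3.2), the state of a rectifying unit $j$ outranks the reference machine exactly when $u_j(a)>0$.

### C. Doubling the Frequency

Let

$$\psi(y):=1-16\operatorname{dist}(y,\mathbb Z)^2.$$

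This is a periodic row of parabolic arches. It is positive exactly when $y$ is at distance less than $1/4$ from an integer.

*Lemma 3.3:* For all real $y$,

$$\psi(2y)=4\psi(y)^++4\psi(y+\tfrac12)^+-3,\tag{3.5}$$

$$\psi(2y+\tfrac12)=2\psi(y)+2\psi(y+\tfrac12)+1.\tag{3.6}$$

*Proof:* Both sides of each identity are even and have period $1/2$. So we may assume that $0\le y\le1/4$. Then

$$\psi(y)=1-16y^2\ge0,\qquad\psi(y+\tfrac12)=1-16(\tfrac12-y)^2\le0.$$

Both sides of (3.5) equal $1-64y^2$. Both sides of (3.6) equal $-3+32y-64y^2$. ■

Let $y=y(a)$ be an affine map of $[0,1]$ into $[0,1/2]$. The *doubling circuit* for $y$ has four units in layer $k$:

$$p_k=\psi(2^ky),\qquad q_k=\psi(2^ky+\tfrac12),\qquad s_k=q_{k+1},\qquad v_k=-1.$$

The units $p_k,q_k$ are rectifying, and $s_k,v_k$ are linear. In layer $0$,

$$p_0=1-16y^2,\qquad q_0=1-16(\tfrac12-y)^2,\qquad s_0=2p_0+2q_0+1.$$

These are concave quadratics in $a$, as required. By Lemma 3.3, the later layers satisfy

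$$\begin{aligned}p_{k+1}&=4p_k^++4q_k^++3v_k,&q_{k+1}&=s_k,\\ s_{k+1}&=8p_k^++8q_k^++2s_k+5v_k,\qquad&v_{k+1}&=v_k.\end{aligned}\tag{3.7}$$

The formula for $s_{k+1}$ comes from $s_{k+1}=2p_{k+1}+2q_{k+1}+1$. All weights in (3.7) are nonnegative.

*Theorem 3.1:* For every $n\ge1$ there is a chain with $4n+5$ states, including states $p_0,\cdots,p_n$, with the following properties.

a) Its rewards lie in $[-1,2]$. All rewards and transition probabilities are multiples of $1/128$.

b) Suppose $a\in(0,1)$ is not a multiple of $2^{-n-1}$. Let $d_1,d_2,\cdots$ be its binary digits, and put $d_0=0$. For $0\le k\le n$,

$$\nu_{p_k}(a)>a\ \text{ if }d_k=d_{k+1},\qquad\nu_{p_k}(a)<a\ \text{ if }d_k\ne d_{k+1}.$$

c) Started at $p_n$, the chain reverses priority with the reference machine $2^n$ times, at the odd multiples of $2^{-n-1}$.

d) Every subset of $\{p_0,\cdots,p_n\}$ is, for some $a$, exactly the set of those states $p_k$ that outrank the reference machine.

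*Proof:* Take the doubling circuit for $y=a/2$. Keep layers $0,\cdots,n-1$ and the single unit $p_n$. In layer $0$,

$$p_0=1-4a^2,\qquad q_0=-3+8a-4a^2,\qquad s_0=-3+16a-16a^2.$$

The weights entering a unit in (3.7) sum to at most $23$. So Lemma 3.2 applies with $\eta=\kappa=1/64$, and its construction gives a). Moreover,

$$G_{p_k}=\frac1{64}\Big(\frac a{64}\Big)^k\psi(2^{k-1}a).$$

The fractional part of $2^{k-1}a$ has binary digits $d_k,d_{k+1},\cdots$. For $a$ as in b), it is within $1/4$ of an integer exactly when the first two digits agree, and it is never at distance exactly $1/4$. By (3.2), this proves b).

The function $\psi(2^{n-1}a)$ vanishes exactly at the odd multiples of $2^{-n-1}$, and changes sign at each. This proves c). Finally, the digits $d_1,\cdots,d_{n+1}$ can be chosen to give any pattern of agreements, which proves d). ■

The reference machine has two states. Combining Theorem 3.1 with Lemma 3.1 gives the following.

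*Corollary 3.1:* For $K\ge11$, the largest number of reversals between two chains with $K$ states in all lies between $2^{\lfloor(K-7)/4\rfloor}$ and $K2^K$.

### D. The Size of the Reversals

For rewards in $[0,1]$, monotonicity alone allows of the order of $1/\epsilon$ reversals of size $\epsilon$. The cube law reduces this to $\epsilon^{-1/2}$ when $a$ is bounded away from $1$, and that exponent is exact.

*Theorem 3.2:* a) Let $H\ge2$ and $L:=\lceil3\log_2H\rceil$. Two machines with rewards in $[0,1]$ have at most

$$2L+(2L/\epsilon)^{1/2}$$

reversals of size $\epsilon$ in $[0,1-1/H]$.

b) For every even $n\ge2$, there are two finite chains with rewards in $[0,1]$ that have $n/2$ reversals of size $1/(3456n^2)$ in $[1/4,1/2]$.

*Proof:* a) Use the variable $w=(1-a)^3$ and the convex functions $f_X,f_Y$ of Theorem 2.2. The blocks $[2^{-l},2^{-l+1}]$, $l=1,\cdots,L$, cover $[H^{-3},1]$. Among the points that exhibit the reversals, fewer than $L$ consecutive pairs fail to lie in a common block.

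Fix a block $[W,2W]$, $W=2^{-l}$, and suppose it contains $m_l$ consecutive pairs. Let $\Delta_l$ be the total decrease of $f_X+f_Y$ over $[W/2,W]$. Then $\sum_l\Delta_l\le2$.

The slopes of the successive chords of $f_X$ in the block are nondecreasing and nonpositive. They are bounded below by the slope of the chord over $[W/2,W]$. The same holds for $f_Y$. So the sequence of chord slopes of $f_X-f_Y$ has total variation at most $2\Delta_l/W$.

On the other hand, these slopes alternate in sign. A chord of length $\ell$ has slope at least $2\epsilon/\ell$ in absolute value, and the lengths sum to at most $W$. If $m_l\ge2$, the total variation is therefore at least

$$\sum 2\epsilon/\ell\ge2\epsilon m_l^2/W.$$

In all cases, $m_l\le1+(\Delta_l/\epsilon)^{1/2}$. Sum over $l$ and use the Cauchy–Schwarz inequality.

b) Consider

$$u(a):=\Big[\frac an-a^2-\frac1{8n^2}\Big]+\frac2n\sum_{j=1}^{n-1}\Big(a-\frac jn\Big)^+.$$

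This is the piecewise linear interpolant of $a^2$ at the multiples of $1/n$, minus $a^2+1/(8n^2)$. At the multiples of $1/(2n)$ it takes the values $\pm1/(8n^2)$ alternately.

It is also the function of a rectifying unit in layer $1$ of a circuit. Lemma 3.2 applies with $\eta=1/3$ and $\kappa=1/6$, and gives a state with $G=au(a)/18$. By (3.2), its index differs from $a$ by at least $1/(1152n^2)$ at the $n/2+1$ multiples of $1/(2n)$ in $[1/4,1/2]$. The signs alternate. Finally, apply the map $r\mapsto(r+1)/3$ to the rewards of this chain and of the reference machine. ■

## IV. Calculating the Index for All Discount Factors

By (3.3), the index of a finite chain is a piecewise rational function of $a$. One might hope to list the pieces by running the algorithm of [1, Section IV] with $a$ as a parameter.

The list can be exponentially long. In Theorem 3.1, the function $\nu_{p_n}(a)-a$ has exactly $2^n$ zeros in $(0,1)$. Each piece $R_S$ accounts for at most $4n+5$ of them. So at least $2^n/(4n+5)$ different rational functions occur.

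A long list does not by itself exclude quick answers to simple questions. The next result does so, unless P = NP. Its coding of truth assignments by residues is due to Stockmeyer and Meyer [15].

*Theorem 4.1:* Fix an interval $J\subset(0,1)$ of positive length with rational endpoints. Given two finite chains $X,Y$ with rational data and specified initial states, it is NP-complete to decide whether

$$\nu_X(a)>\nu_Y(a)\quad\text{for some }a\in J.$$

The problem remains NP-hard when $Y$ is the reference machine and $X$ is acyclic apart from two absorbing states.

*Proof:* We first show membership in NP. A certificate consists of a set $S$ of states of $X$ and a set $S'$ of states of $Y$. Put $\nu=R^X_S(a)$ and, using the data of $Y$, put

$$g=(I-aP^{S'})^{-1}(r-\nu\mathbf 1).$$

Check whether some $a\in J$ satisfies the following conditions: $g\ge0$ on $S'$, $g\le0$ outside $S'$, and $g<0$ at the initial state of $Y$.

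The first two conditions imply that $g$ solves (3.1). The third then gives $\nu_Y(a)<\nu\le\nu_X(a)$. Conversely, if $\nu_X(a)>\nu_Y(a)$, take $S$ optimal in (3.3) and $S'=\{j:G_j>0\}$. The conditions form a system of polynomial inequalities in one variable, of polynomial degree and bit length. Such a system can be decided in polynomial time [16, Ch. 10].

For hardness, take a formula in conjunctive normal form with $n$ variables and $m$ clauses, each containing three distinct variables. Assign one of the first $n$ primes to each variable, and let $\Pi$ be the product of these primes.

For a clause $C$, let $M_C$ be the product of its three primes. A residue $\phi\in\{0,\cdots,M_C-1\}$ is *allowed* for $C$ if it is $0$ or $1$ modulo each of these primes, and these three truth values satisfy $C$. There are seven allowed residues. By the Chinese remainder theorem, the formula is satisfiable if and only if some integer is allowed for every clause. The set of such integers has period $\Pi$.

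Let $N$ be the least integer such that the interval $NJ$ has length greater than $\Pi+1$. Let $k$ be the least integer with $2^k\ge2(N+1)$. For every clause $C$ and allowed residue $\phi$, form the doubling circuit for

$$y(a)=\frac{Na-\phi+M_C}{2^kM_C}\in[0,\tfrac12].$$

Use layers $0,\cdots,k$, and make the last unit $p_k$ linear. Its function is

$$p_k=1-16\delta_{C,\phi}^2/M_C^2,\qquad\delta_{C,\phi}:=\operatorname{dist}(Na,\ \phi+M_C\mathbb Z).$$

In layer $k+1$, add the rectifying unit

$$\frac{M_C^2}4\,p_k+\Big(\frac{M_C^2}4-1\Big)v_k=1-4\delta_{C,\phi}^2.$$

Carry a linear unit with value $-1$ into this layer as well. In layer $k+2$, put the single rectifying unit

$$u(a)=\sum_C\sum_{\phi}(1-4\delta_{C,\phi}^2)^+-(m-\tfrac12).$$

If the formula is satisfiable, some $a\in J$ makes $Na$ an integer allowed for every clause. Then $u(a)=1/2$.

Conversely, for each $C$ at most one term of the inner sum is positive, and it is at most $1$. So if $u(a)>0$, every clause contributes a positive term. Then $Na$ is at distance less than $1/2$ from an integer allowed for $C$, for every $C$. This integer is the same for all clauses, so the formula is satisfiable.

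The circuit has polynomially many units, and its coefficients have polynomial bit length. Lemma 3.2 converts it in polynomial time to a chain $X$ with $\nu_X(a)>a$ exactly when $u(a)>0$. ■

*Remark 4.1:* The theorem concerns exact comparison. The margins in the reduction are exponentially small, and no hardness is claimed at a fixed accuracy.

## V. An Application

In Klimov's average cost problem, the optimal priority order does not depend on the arrival rates [17]. With discounting, arrivals can act as a change of the discount factor, so the preceding construction applies to them.

Fix $a\in(0,1)$ and $M>3/(1-a)^2$. Initially there are two finite chains $X,Y$ with rewards in $[-1,2]$. In each period, independently with probability $\rho\in[0,1)$, one new machine arrives. It is available from the next period on. It yields $M$ at its first operation and $-M$ at every later one.

Call such a machine *fresh* until it has been operated, and *used* afterwards. Call a policy *prompt* if it operates a fresh machine whenever one is available, and never operates a used one.

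*Theorem 5.1:* It is optimal to be prompt, and to choose between $X$ and $Y$ by their index rule for the discount factor

$$z(\rho)=\frac{a(1-\rho)}{1-a\rho}.$$

For the chain of Theorem 3.1 and the reference machine, the first decision of this policy reverses at least $\lfloor2^na\rfloor$ times as $\rho$ runs through $[0,1)$.

*Proof:* Start from any state, and split the discounted reward into three parts: from fresh machines, from used machines, and from $X,Y$.

The first part is $M(1-a)\sum_ta^tn(t)$, where $n(t)$ counts the fresh machines operated up to and including time $t$. For every arrival sequence, a prompt policy maximizes every $n(t)$. The second part is nonpositive, and is zero for a prompt policy. The third part varies by at most $3/(1-a)$.

Compare any policy with a prompt one. If its first action passes over a fresh machine, it loses at least $M(1-a)$ in the first part. If its first action is a used machine, it loses at least $M$ in the second part. Either loss exceeds $3/(1-a)$. Thus these actions are suboptimal in every state, and we may restrict attention to prompt policies.

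All prompt policies collect the same reward from new machines. After each operation of $X$ or $Y$, the next such operation comes $j$ periods later with probability $(1-\rho)\rho^{j-1}$, $j\ge1$. This delay is independent of the past and of the two chains. Its expected discount is

$$\sum_{j\ge1}a^j(1-\rho)\rho^{j-1}=z(\rho).$$

What remains is the bandit problem for $X,Y$ with discount factor $z(\rho)$, for which the index rule is optimal [1, Theorem 2.1].

Finally, $z(\rho)$ decreases continuously from $a$ to $0$. It passes at least $\lfloor2^na\rfloor$ odd multiples of $2^{-n-1}$, and Theorem 3.1c) applies. ■

## VI. Conclusions

Monotonicity of the index in the discount factor can be strengthened by one inequality, and for three discount factors nothing further is true. That inequality makes the index convex in $(1-a)^3$. It also limits how often two machines with bounded rewards can exchange priority by a given margin.

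The exact ranking is much less regular. A chain with $O(n)$ states can make the index rule depend on the $n$th binary digit of the discount factor. The polynomial algorithm for one discount factor has no polynomial counterpart for all of them, unless P = NP.

Two questions remain. We have not characterized the possible values of the index at four or more discount factors. We have also located the exponential growth rate of the number of reversals only between $2^{1/4}$ and $2$ per state.
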